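\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\D}{\mathrm d}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Nn}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ini}{in}

\begin{document}
\begin{center}
  \rule{\linewidth}{1pt}\\[0.4cm]
  {\sffamily\bfseries\large Sparse phase retrieval of one-dimensional signals\\
  from the minimal number of equispaced Fourier intensities}\\
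  \rule{\linewidth}{1pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sffamily\bfseries Abstract:}
Beinert and Plonka proved that almost every complex linear combination of $N$
spikes at arbitrary real locations is determined, up to trivial ambiguities, by
$\frac32N(N-1)+1$ equispaced Fourier intensities. We show that, for $N\ge3$, the
first $3N-1$ of these measurements suffice, and that no choice of $3N-2$
frequencies does. The uniqueness proof has two steps. First, the intensity map
is extended to a larger manifold, where it is proper and has full rank outside
a set of codimension two. Second, one uniquely determined point is constructed
on this manifold. For linear combinations of $N$ B-splines of order $m$ with
unknown knots, we lower the number of measurements from
$\frac32(N+m)(N+m-1)+1$ to $3N+m-1$.\par}

\section{Introduction}

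A compactly supported signal on the real line is in general far from being
determined by the modulus of its Fourier transform. Sparsity is a natural piece
of additional information that removes this ambiguity. We consider spike signals
\begin{equation}\label{spikes}
  f(t)=\sum_{j=1}^N c_j\,\delta(t-T_j)
\end{equation}
and, for $m\ge1$, spline functions
\begin{equation}\label{splines}
  f(t)=\sum_{j=1}^N c_j^{(m)}B_{j,m}(t),
\end{equation}
where $B_{j,m}$ is the B-spline of order $m$ with knots $T_j<\dots<T_{j+m}$. The
complex coefficients and the real knots are both unknown, and \eqref{spikes} is
regarded as the case $m=0$. The data are the intensities $|\widehat f(hk)|$,
$k=0,1,2,\dots$, for a step size $h>0$ with $h(T_{N+m}-T_1)<\pi$.

Beinert and Plonka \cite[Theorem~3.1]{BP17} recover \eqref{spikes} up to trivial
ambiguities from the first $\frac32N(N-1)+1$ intensities, provided that the knot
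differences are distinct and $|c_1|\ne|c_N|$. This covers almost all signals.
For splines they use $\frac32(N+m)(N+m-1)+1$ intensities
\cite[Theorem~4.1]{BP17}. These numbers are quadratic because Prony's method
treats the parameters of the autocorrelation as unrelated unknowns. Up to
trivial ambiguities, however, $f$ depends on only $3N+m-2$ real parameters.

\medskip\noindent{\bfseries Contribution of this paper.}
We show that one measurement more than the number of parameters is enough.
For $N+m\ge3$ we prove the following.
\begin{itemize}
\item Almost every signal \eqref{spikes} is determined up to trivial ambiguities
  by the $3N-1$ values $|\widehat f(hk)|$, $k=0,\dots,3N-2$
  (Theorem~\ref{thm:spikes}).
\item Almost every spline \eqref{splines} is determined up to trivial ambiguities
  by the $3N+m-1$ values $|\widehat f(hk)|$, $k=0,\dots,3N+m-2$
  (Theorem~\ref{thm:splines}).
\item For spikes, any $3N-2$ frequencies, equispaced or not, fail on a non-empty
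  open set of signals. For splines with $N\ge2$, the last of the above
  measurements cannot be omitted (Theorem~\ref{thm:lower}).
\end{itemize}
Uniqueness is always meant among all signals of the class, not only among
generic ones. For the sizes of the two examples in \cite{BP17}, namely $15$
spikes and a spline with $N=7$ and $m=3$, the guaranteed number of measurements
drops from $316$ to $44$ and from $136$ to $23$. These are uniqueness results.
Unlike \cite{BP17}, we give neither an explicit description of the exceptional
null set nor an efficient algorithm.

\medskip\noindent{\bfseries Related work on sparse phase retrieval.}
Ranieri et al.\ \cite{RCLV13} study uniqueness when the whole autocorrelation is
known, and Baechler et al.\ \cite{BKR19} give a recovery algorithm that passes
through the autocorrelation. Chen, Eldar and Goldsmith \cite{CEG13} use
$2N^2-2N+2$ low-pass intensities. The method of \cite{BP17} has been carried over
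to dynamical sampling \cite{BH21} and to several variables \cite{BR23}, again
with quadratically many samples. To our knowledge, the bound of \cite{BP17} is
the best previous one for equispaced intensities and unrestricted knots.

Linear bounds are known for other measurements. Bodmann and Abouserie
\cite{BA22} determine every signal \eqref{spikes} from $\mathcal O(N)$ values,
but these include interference measurements such as
$|\widehat f(\omega)-\I\widehat f(\omega')|$. There is also a general principle
for analytic models with $r$ parameters: $2r+1$ generic experiments separate all
distinguishable parameters, and $r+1$ generic experiments separate a given one
from the others; see Sontag \cite{Son02} and also \cite{GGU25,APSS26}. This
principle leads to our count when the frequencies are drawn independently at
random. It does not apply to equispaced frequencies, where nothing is left to be
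chosen generically, since changing $h$ only rescales the knots.

For phase retrieval in $\C^d$, Xu \cite{Xu26} showed by a mapping degree argument
that $2d-1$ intensities never determine almost every vector. Our lower bound
uses a local argument of the same kind. Our proof for splines rests on a
transcendence theorem of Ax \cite{Ax71}.

\medskip\noindent{\bfseries Organization of this paper.}
Section~2 fixes the setting. Spikes are treated in Section~3 and splines in
Section~4; the two proofs are independent. Section~5 contains the lower bounds.

\section{Trivial ambiguities and normalized signals}

We fix $h>0$, write $\widehat f(\omega)=\int f(t)\,\e^{-\I\omega t}\,\D t$, and put
\[
  L:=N+m,\qquad n:=3N+m-2 .
\]
Let $\mathcal S=\mathcal S_{N,m}$ be the class of signals \eqref{spikes} or
\eqref{splines} with $T_1<\dots<T_L$ and $h(T_L-T_1)<\pi$. Coefficients may
vanish, so signals with fewer terms are included. ``Almost every'' refers to
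Lebesgue measure on the knots and coefficients.

The signals $\e^{\I\alpha}f$, $f(\cdot-t_0)$ and $\overline{f(-\cdot)}$ have the
same Fourier intensity as $f$ \cite[Proposition~2.1]{BP17}. We write $g\sim f$
if $g$ arises from $f$ by a combination of these \emph{trivial ambiguities}.
A signal $f\in\mathcal S$ is \emph{determined} by certain intensities if every
$g\in\mathcal S$ sharing these intensities satisfies $g\sim f$.

For $s\in\C^L$ with distinct entries, let
\[
  W(s):=\Bigl\{c\in\C^L:\ \sum_{j=1}^Lc_js_j^r=0\ \text{ for }0\le r<m\Bigr\}.
\]
Any $N$ entries of $c$ are coordinates on $W(s)$, and $W(s)$ does not change if
$s$ is rescaled or a constant is added to all its entries. For fixed knots,
$m$-fold differentiation maps our signals bijectively onto the distributions
$f^{(m)}=\sum_{j=1}^Lc_j\delta(\cdot-T_j)$ with $c\in W(T)$; cf.\ \cite{Boo78} and
\cite[Section~4]{BP17}. Thus
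\begin{equation}\label{eq:fourier}
  (\I\omega)^m\widehat f(\omega)=\sum_{j=1}^Lc_j\,\e^{-\I\omega T_j}.
\end{equation}
We call $f\in\mathcal S$ \emph{normalized} if $T_1=0$, $c_1>0$ and $c_L\ne0$.
The normalized signals form a connected real analytic manifold $\Nn=\Nn_{N,m}$ of
dimension $n$. Conjugate reflection followed by normalization is an analytic
involution $\iota$ of $\Nn$, and $f,g\in\Nn$ satisfy $g\sim f$ exactly if
$g\in\{f,\iota f\}$.

We use the basic dimension theory of semialgebraic sets \cite{BCR98} and the
following standard facts. Let $M$ be a connected complex manifold and $M_\R$ the
non-empty fixed set of an antiholomorphic involution, a \emph{real form} of $M$.
A non-zero holomorphic function on $M$ vanishes only on a null set of $M_\R$. A
holomorphic map that is real on $M_\R$ has, at points of $M_\R$, the same rank as
its restriction. In the algebraic case, a subvariety of complex dimension $r$
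meets $M_\R$ in real dimension at most $r$.

\section{Phase retrieval for spike signals}

In this section $m=0$ and $n=3N-2$. The samples
$a_k=\widehat f(hk)=\sum_jc_jz_j^k$, where $z_j=\e^{-\I hT_j}$, satisfy the linear
recurrence given by the Prony polynomial $\prod_j(x-z_j)$. A non-zero multiple of
this polynomial lies in the real vector space
\[
  \mathcal Q_N:=\Bigl\{q=\sum_{j=0}^Nq_jx^j:\ q_{N-j}=\overline{q_j}\Bigr\}
\]
of dimension $N+1$. We enlarge the signal class by admitting all of
$\mathcal Q_N$, so that roots may collide and leave the unit circle in pairs
$z,1/\overline z$. Let
\[
  \Y_N:=\Bigl\{([q],a)\in\PP(\mathcal Q_N)\times\C^{n+1}:\
  \sum_{j=0}^Nq_ja_{k+j}=0\ \text{ for }0\le k\le n-N\Bigr\},
\]
where $a=(a_0,\dots,a_n)$. The equations are independent for every $q\neq0$. Hence
$\Y_N$ is a complex vector bundle of rank $N$ over a real projective space, and
so a connected, semialgebraic, real analytic manifold of dimension $3N$. The
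purpose of the enlargement is that
\[
  \Phi\colon\Y_N\to\R^{n+1},\qquad \Phi([q],a):=(p_k)_{k=0}^n,\quad p_k:=|a_k|^2,
\]
is a proper map.

The trivial ambiguities become the compact group $\Gamma$ generated by complex
conjugation and by the torus of maps $a_k\mapsto\alpha\zeta^ka_k$,
$q_j\mapsto\zeta^{N/2-j}q_j$ with $|\alpha|=|\zeta|=1$. It leaves $\Phi$
invariant. An orbit is two-dimensional if $a$ has at least two non-zero entries.
Such points are dense, so the rank of $\Phi$ is at most $n$ everywhere. We call
$y\in\Y_N$
\begin{itemize}
\item \emph{regular} if $\Phi$ has rank $n$ at $y$, and \emph{singular} otherwise,
\item \emph{identifiable} if $\Phi^{-1}(\Phi(y))=\Gamma y$.
\end{itemize}

\begin{Lemma}\label{lem:local}
  Every regular point has arbitrarily small open neighbourhoods $U$ such that
  $\Phi(U)$ is an embedded analytic hypersurface of $\R^{n+1}$ and points of $U$
  with the same image lie in the same orbit. The points that are both regular
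  and identifiable form an open set.
\end{Lemma}

\begin{proof}
  By the constant rank theorem, we can choose $U$ such that $\Phi(U)$ is a
  hypersurface and the fibres in $U$ are connected surfaces. A regular point has
  two non-zero entries: for $N\ge2$ because $\D p_k=0$ where $a_k=0$, and for
  $N=1$ because $|a_0|=|a_1|$. So the orbits meet each of these surfaces in open
  sets, and each surface lies in one orbit. If the given point $y$ is
  identifiable, properness yields a neighbourhood $O$ of $\Phi(y)$ with
  $\Phi^{-1}(O)\subset\Gamma U$. Then all points of $U\cap\Phi^{-1}(O)$ are
  identifiable.
\end{proof}

\subsection{First step: The singular points have codimension two}

Let $S$ be the shift $(Sa)_k=a_{k+1}$. For a polynomial $\rho$ with $\rho(0)\ne0$,
let $\ker\rho$ be the space of two-sided sequences annihilated by $\rho(S)$, and
put $\rho^*(x):=x^{\deg\rho}\rho(1/x)$. Consider the smooth irreducible variety
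\[
  \mathcal Z:=\{(q,a,b):\ q\text{ monic of degree }N,\ q(0)\ne0,\
  a\in\ker q,\ b\in\ker q^*\}
\]
with the functions $p_k:=a_kb_k$. The part $\{q_0\neq0\}$ of $\Y_N$, embedded by
$b=\overline a$, is a real form of $\mathcal Z$. The involution replaces each root
$z$ by $1/\overline z$ and $(a,b)$ by $(\overline b,\overline a)$.

\begin{Lemma}\label{lem:rank}
  Suppose that the roots $z_1,\dots,z_N$ of $q$, listed with multiplicity, satisfy
  $z_iz_j\ne z_1^2$ for all $i,j\ge2$. Then $\D p_0,\dots,\D p_{n-1}$ are
  independent at some point $(q,a,b)\in\mathcal Z$. In particular, for every
  $N\ge1$ they are independent on a dense open subset of $\Y_N$.
\end{Lemma}

\begin{proof}
  Replacing $(a_k,b_k)$ by $(z_1^{-k}a_k,z_1^kb_k)$, we may assume $z_1=1$. Then
  $q=(x-1)\rho$, where $x-1$, $\rho$ and $\rho^*$ are pairwise coprime. Choose
  $\beta\in\ker\rho^*$ whose shifts span $\ker\rho^*$, and take $a\equiv1$ and
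  $b=1+t\beta$ with $t\ne0$.

  A variation of $(\rho,\beta)$ is subject only to
  $\rho^*(S)\dot\beta=-\dot\rho^*(S)\beta$, and the right-hand side ranges over
  $\ker\rho^*$. Hence variations with $a$ fixed produce all sequences
  $\dot p=\dot b$ in $\ker((x-1)\rho^{*2})$. Variations of $a$ alone produce all
  products $b\dot a$ with $\dot a\in\ker\rho$. As $t\to0$, we obtain in this way
  $n$ sequences converging to a basis of $\ker((x-1)\rho^{*2}\rho)$. This
  polynomial has degree $n$, so the limits are independent on the indices
  $0,\dots,n-1$. The same is then true for small $t\neq0$.
\end{proof}

\begin{Proposition}\label{prop:codim}
  For $N\ge3$, the set of singular points of $\Y_N$ has dimension at most $3N-2$.
\end{Proposition}

\begin{proof}
  The set $\{q_0=0\}$ has dimension $3N-2$. It therefore suffices to exclude an
  irreducible hypersurface $H\subset\mathcal Z$ on which $\D p_0,\dots,\D p_n$ have
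  rank less than $n$.

  Suppose first that $H$ does not project dominantly to the space of polynomials
  $q$. Then $H$ is the full preimage of a hypersurface of this space. By
  Lemma~\ref{lem:rank}, the roots of each $q$ in that hypersurface satisfy, for
  each $l=1,2,3$, a relation $z_iz_jz_l^{-2}=1$ with $i,j\ne l$. The exponent
  vector of the $l$th relation is negative exactly in position $l$. No two of
  these three vectors are positive multiples of each other, so they do not lie on
  one line. Thus the roots are confined to finitely many sets of codimension at
  least two, a contradiction.

  So $H$ projects dominantly. We pass to the coordinates
  \[
    a_k=\sum_{j=1}^Nc_jz_j^k,\qquad b_k=\sum_{j=1}^Nd_jz_j^{-k}
  \]
  and obtain an irreducible $G\in\C[z^{\pm1},c,d]$, involving $c$ or $d$, on whose
  zero set $\D p_0,\dots,\D p_n$ have rank less than $n$. By the symmetry
  $(z,c,d)\mapsto(1/z,d,c)$, we may assume that $G$ involves $d$. With
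  $p=(p_0,\dots,p_n)^{\mathrm T}$ and $v\in\C^{n+1}$, the polynomial $G$ divides
  \[
    J_v:=\det\bigl[(\partial_{d_j}p)_{j\ge1},\ (z_j\partial_{z_j}p)_{j\ge2},\
    (\partial_{c_j}p)_{j\ge2},\ v\bigr].
  \]

  We evaluate $J_v$ at $c=(1,0,\dots,0)$ and distinct $z_j$ with $z_1=1$. The three
  groups of columns then have the entries $z_j^{-k}$, $-d_jkz_j^{-k}$ and
  $\sum_ld_l(z_j/z_l)^k$. Put $\Pi(x):=(x-1)\prod_{j\ge2}(x-1/z_j)^2$. After removal
  of the factors $d_j$, the first two groups are a basis of the kernel of the
  surjection $\Pi(S)\colon\C^{n+1}\to\C^N$. Hence
  \begin{equation}\label{eq:Jv}
    J_v=\kappa\,d_2\cdots d_N\det[C_2,\dots,C_N,\Pi(S)v],\qquad
    C_j:=\sum_{l=1}^Nd_l\,\mathbf w(z_j/z_l),
  \end{equation}
  where $\kappa=\kappa(z)\ne0$ and
  $\mathbf w(x):=\Pi(x)(1,x,\dots,x^{N-1})^{\mathrm T}$. Note that $\mathbf w(1)=0$.

  For generic $z_2,\dots,z_N$ and $d=(0,1,t,0,\dots,0)$, we have
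  $C_2=t\,\mathbf w(z_2/z_3)$ and $C_j=\mathbf w(z_j/z_2)+\mathcal O(t)$ for
  $j\ge3$. By Vandermonde's determinant, these vectors are independent for small
  $t\ne0$. So they are independent for generic $d$ with $d_1=0$. It follows that
  some $J_v$ is non-zero. As $J_v$ is homogeneous in $c$ and in $d$, so is $G$.
  Moreover, by symmetry in the indices,
  \begin{equation}\label{eq:star}
    \text{for each $l$, the rank is $n$ at some point with $d_l=0$ and $c_j=0$
    for all $j\ne l$.}
  \end{equation}

  Now consider the automorphism $\sigma(z,c,d):=(z,(z_jc_j)_j,(d_j/z_j)_j)$, which
  satisfies $p_k\circ\sigma=p_{k+1}$.

  \smallskip\noindent
  Case 1: $G\circ\sigma$ is a unit times $G$. Since $\sigma$ multiplies
  $c^\alpha d^\beta$ by $z^{\alpha-\beta}$, all terms of $G$ have the same
  $\alpha-\beta$. By irreducibility, $G$ is either a unit times some $d_l$ or a
  polynomial in $c_1d_1,\dots,c_Nd_N$, homogeneous of positive degree, with
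  coefficients in $\C[z^{\pm1}]$. Both possibilities contradict \eqref{eq:star}.

  \smallskip\noindent
  Case 2: $G$ and $G\circ\sigma$ are coprime. On the zero set of $G\circ\sigma$, the
  differentials $\D p_1,\dots,\D p_{n+1}$ have rank less than $n$. So
  $G\cdot(G\circ\sigma)$ divides $J_{v_0}$, where $v_0=(1,0,\dots,0)^{\mathrm T}$.
  We specialize to
  \[
    c=(1,0,\dots,0),\qquad z_1=1,\quad z_2=\tfrac12,\quad
    z_j=3\cdot2^{j-3}\quad(3\le j\le N+1),
  \]
  with an auxiliary node $z_{N+1}$, and regard all polynomials as polynomials in
  $d$. Let $\ini(F)$ be the sum of the terms of $F$ of lowest total degree in
  $d_3,\dots,d_N$. This operation is multiplicative.

  None of $z_2,\dots,z_{N+1}$ is a root of $\Pi$, so the vectors
  $\mathbf w_j:=\mathbf w(z_j)$, $2\le j\le N+1$, form a basis of $\C^N$. For
  $d_3=\dots=d_N=0$ we have
  \[
    C_2=d_1\mathbf w_2,\qquad C_j=d_1\mathbf w_j+d_2\mathbf w_{j+1}\quad(3\le j\le N).
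  \]
  If $\Pi(S)v=\mathbf w_{N+1}$, then $\ini(J_v)$ is a non-zero multiple of
  $d_1^{N-1}d_2\cdots d_N$ by \eqref{eq:Jv}. Hence the specialized $G$ is non-zero,
  and $\ini(G)$ is a monomial. It has positive degree by homogeneity, and
  $\ini(G\circ\sigma)$ is a non-zero multiple of it. Thus $\ini(J_{v_0})$ is divisible
  by the square of a variable.

  On the other hand, $\Pi(S)v_0=(\Pi(0),0,\dots,0)^{\mathrm T}$. Therefore
  \[
    \ini(J_{v_0})=d_1d_2\cdots d_N\,\mu(d_1,d_2)
  \]
  with a binary form $\mu$. The values $\mu(1,0)$ and $\mu(0,1)$ are non-zero
  multiples of the Vandermonde determinants of $z_2,z_3,\dots,z_N$ and of
  $z_2,z_4,\dots,z_{N+1}$. So no square of a variable divides $\ini(J_{v_0})$, a
  contradiction.
\end{proof}

This reduces the uniqueness question to a single point.

\begin{Proposition}\label{prop:cont}
  Let $N\ge3$. If $\Y_N$ has one regular identifiable point, then the
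  non-identifiable points form a semialgebraic set of dimension less than $3N$.
\end{Proposition}

\begin{proof}
  Let $B$ be the set of singular points, which is closed and $\Gamma$-invariant.
  Over vectors with at least two non-zero entries, the non-empty fibres of
  $\Phi|_B$ have dimension at least two. The other vectors form a set of
  dimension one. So $\dim\Phi(B)\le3N-4$ by Proposition~\ref{prop:codim}. Outside
  $B$ the fibres of $\Phi$ are two-dimensional, and $\Phi$ is proper. Hence
  $\Phi^{-1}(\Phi(B))$ is closed and of dimension at most $3N-2$. Its complement
  $\Y^\circ$ is open, dense and connected.

  Let $y\in\Y^\circ$. Its fibre is compact and consists of regular points. By
  Lemma~\ref{lem:local}, it is a finite union of distinct orbits
  $\Gamma y_0,\dots,\Gamma y_r$, where $y_0=y$. Choose neighbourhoods $U_i$ of
  $y_i$ as in that lemma such that the sets $\Gamma U_i$ are disjoint. For a small
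  neighbourhood $O$ of $\Phi(y)$, we have $\Phi^{-1}(O)\subset\bigcup_i\Gamma U_i$,
  and each $\Phi(U_i)\cap O$ is the zero set of an analytic function $g_i$ on $O$.
  A point of $U_0\cap\Phi^{-1}(O)$ is non-identifiable exactly if it is a zero of
  $\prod_{i=1}^r g_i\circ\Phi$.

  So the set of non-identifiable points of $\Y^\circ$ is locally the zero set of an
  analytic function. By the identity theorem, its interior is closed in
  $\Y^\circ$. By the hypothesis and Lemma~\ref{lem:local}, this interior is not all
  of $\Y^\circ$, and hence it is empty. Since identifiability is a semialgebraic
  condition, the assertion follows.
\end{proof}

\subsection{Second step: Construction of an identifiable point}

The point that we need does not have to come from a signal. We construct it far
from the unit circle, by repeatedly adding a pair of roots near $0$ and $\infty$.
Each pair brings six new real parameters, which are recovered from the following
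seven quantities.

\begin{Lemma}\label{lem:model}
  Let $u_0,u_1>0$ and $u_2,u_{n-3},u_{n-2},u_{n-1}\in\C\setminus\{0\}$. For
  $\xi,\eta,v\in\C$ with $v\ne0$, put
  \begin{multline*}
    \psi(\xi,\eta,v):=\bigl(|u_0+\xi|^2,\ \re(\overline u_1\xi\overline v),\
    \re(\overline u_2\xi\overline v^2),\\
    \re(\overline u_{n-3}\eta v^2),\ \re(\overline u_{n-2}\eta v),\
    |u_{n-1}+\eta|^2,\ |\eta/v|^2\bigr).
  \end{multline*}
  There is a point $x^*=(\xi^*,\eta^*,v^*)$ with $\eta^*\ne0$ and $\psi_2(x^*)\ne0$
  at which $\psi$ is an immersion and which has the following properties.
  \begin{enumerate}
  \item[(i)] If $u_2\notin\R$, then $\psi(x)=\psi(x^*)$ implies $x=x^*$.
  \item[(ii)] If all $u_k$ are real, then $\psi(x)=\psi(x^*)$ implies $x=x^*$ or
    $x=\overline{x^*}$.
  \end{enumerate}
\end{Lemma}

\begin{proof}
  Put $\xi^*:=-u_0$ and $v^*:=1+\I t^*$, where $t^*\in\R\setminus\{0\}$ is such that
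  $u_2v^*$ and $\overline u_{n-3}u_{n-2}v^*$ are not real. For $v=v^*$, the pairs
  $(\psi_2,\psi_3)$ and $(\psi_4,\psi_5)$ are then invertible real linear functions
  of $\xi$ and of $\eta$, respectively. Choose $\eta_0$ such that
  $\overline u_{n-3}\eta_0v^{*2}$ and $\overline u_{n-2}\eta_0v^*$ are not real, and
  put $\eta^*:=R\eta_0$ with $R>0$ large. We have $\psi_2(x^*)=-u_0u_1\neq0$.

  Replace $\eta$ by $R\eta$ and divide $\psi_4,\dots,\psi_7$ by $R,R,R^2,R^2$. As
  $R\to\infty$, these four functions converge locally in $C^1$ to
  \[
    \bigl(\re(\overline u_{n-3}\eta v^2),\ \re(\overline u_{n-2}\eta v),\
    |\eta|^2,\ |\eta/v|^2\bigr).
  \]
  This map is a local diffeomorphism at $(\eta_0,v^*)$: the last two entries give
  the moduli, and the first two then give $\arg\eta+2\arg v$ and
  $\arg\eta+\arg v$. So for large $R$, a vector in the kernel of $\D\psi(x^*)$ has
  $\dot\eta=\dot v=0$, and then also $\dot\xi=0$.

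  Let $\psi(\xi,\eta,v)=\psi(x^*)$. The first three components give $\xi=\xi^*$ and
  $v=1+\I t$ with
  \[
    (t-t^*)\bigl((t+t^*)\re u_2+2\im u_2\bigr)=0 .
  \]
  If $t=t^*$, then $\psi_4$ and $\psi_5$ give $\eta=\eta^*$. In case (ii), the only
  other solution is $t=-t^*$, which reduces to the first because
  $\psi(\overline x)=\psi(x)$. In case (i), there is at most one other solution. It
  is independent of $R$ and differs from $\pm t^*$, so that
  $\lambda:=|v/v^*|\ne1$. The last two components would give
  $|\eta|=\lambda|\eta^*|$ and $\bigl||\eta|-|\eta^*|\bigr|\le2|u_{n-1}|$, which is
  impossible for large $R$.
\end{proof}

\begin{Proposition}\label{prop:point}
  For every $N\ge1$, the manifold $\Y_N$ has a regular identifiable point.
\end{Proposition}

\begin{proof}
  For $N=1$, every point with $a\ne0$ will do.

  For $N=2$, take $a_k=c_1+c_2\zeta^k$ with $|\zeta|=1$, $\zeta\ne\pm1$ and
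  $p_1\ne p_2$. Let $([q'],a')$ have the same image. Then $q_0'\ne0$, since
  otherwise $a_1'=a_2'=0$. The roots $z_1,z_2$ of $q'$ satisfy $|z_1z_2|=1$, and
  $(p_k)$ is annihilated by $(x-1)(x-z_1/z_2)(x-z_2/z_1)$, also if $z_1=z_2$. Thus
  \[
    p_3-p_0=(1+z_1/z_2+z_2/z_1)(p_2-p_1),
  \]
  which forces $z_2/z_1=\zeta^{\pm1}$. After renumbering and applying $\Gamma$, we
  have $a'_k=c_1'+c_2'\zeta^k$. The data determine $\overline c_1c_2$ and
  $|c_1|^2+|c_2|^2$. So $(c_1',c_2')$ is a unimodular multiple of $(c_1,c_2)$ or of
  $(\overline c_2,\overline c_1)$, and the latter pair corresponds to
  $\zeta^k\overline a_k$. Hence the point is identifiable. The orbits of such points
  fill an open set, which contains a regular point by Lemma~\ref{lem:rank}.

  Now let $N\ge3$, so that $n\ge7$, and assume the assertion for $N-2$.

  \smallskip\noindent\emph{The smaller problem.}
  We index the $3N-7$ entries of a sequence in $\Y_{N-2}$ by $3,\dots,n-3$. If its
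  polynomial has a non-zero constant term, we extend the sequence to all integers
  by the recurrence. There is a regular identifiable point
  $([\rho],u)\in\Y_{N-2}$ such that
  \begin{itemize}
  \item $\rho(0)\ne0$ and $u_0,\dots,u_n\ne0$,
  \item $|u_3|^2,\dots,|u_{n-4}|^2$ have independent differentials,
  \item $u_0u_2\overline u_1^2\notin\R$ if $N\ge4$.
  \end{itemize}
  Indeed, the regular identifiable points form a non-empty open set, and each of
  these conditions holds on a dense open set. For the second condition this is
  Lemma~\ref{lem:rank}. For the others it follows from analyticity on the
  connected set $\{\rho(0)\ne0\}$; the third holds for $u_k=2+\I^k$. Applying
  $\Gamma$, we arrange $u_0,u_1>0$. Then $u_2\notin\R$ if $N\ge4$, while $u$ is a
  positive constant if $N=3$. Let $x^*$ be the point from Lemma~\ref{lem:model}.

  Choose an analytic family $([\rho^\theta],u^\theta)$, defined for $\theta$ near
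  $\theta^*:=(|u_k|^2)_{k=3}^{n-4}$ and equal to $([\rho],u)$ at $\theta^*$, with
  $(|u_k^\theta|^2)_{k=3}^{n-4}=\theta$. For $N=3$, take $u^\theta\equiv\sqrt\theta$.
  By the inverse function theorem, every point near $([\rho],u)$ is moved into this
  family by an element of $\Gamma$ near the identity.

  \smallskip\noindent\emph{Adding two roots.}
  For $\varepsilon>0$, $v\neq0$ and $w:=\varepsilon v$, define
  $y_\varepsilon(\theta,\xi,\eta,v)\in\Y_N$ by
  \begin{equation}\label{eq:ansatz}
    q=\rho^\theta(x)\,(x-\overline w)(1-wx),\qquad
    a_k=u_k^\theta+\xi\,\overline w^k+\eta\,w^{n-1-k}.
  \end{equation}
  Its data satisfy $\widetilde\theta:=(p_k)_{k=3}^{n-4}=\theta+\mathcal O(\varepsilon^3)$.
  With $r_k:=p_k-|u_k^{\widetilde\theta}|^2$, put
  \[
    \Psi_\varepsilon(\theta,\xi,\eta,v):=\Bigl(\widetilde\theta,\ p_0,\
    \frac{r_1}{2\varepsilon},\ \frac{r_2}{2\varepsilon^2},\
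    \frac{r_{n-3}}{2\varepsilon^2},\ \frac{r_{n-2}}{2\varepsilon},\
    p_{n-1},\ \varepsilon^2p_n\Bigr).
  \]
  For fixed $\varepsilon$, this vector is an analytic function of the data alone.
  Expanding \eqref{eq:ansatz} in $\varepsilon$ shows that $\Psi_\varepsilon$ extends
  to $\varepsilon=0$, analytically in all variables, with
  \[
    \Psi_0(\theta,x)=(\theta,\psi^\theta(x)),\qquad x=(\xi,\eta,v),
  \]
  where $\psi^\theta$ is given by the formula of Lemma~\ref{lem:model} with
  $u^\theta$ in place of $u$. All components except the last one extend to $v=0$ as
  well. Since $\Psi_0$ is an immersion at $(\theta^*,x^*)$, there is a fixed
  neighbourhood $V$ of this point on which $\Psi_\varepsilon$ is an injective
  immersion for all small $\varepsilon$. As $\dim V=n$, the point
  $y_\varepsilon^*:=y_\varepsilon(\theta^*,x^*)$ is regular.

  \smallskip\noindent\emph{Identifiability.}
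  Suppose that, along a sequence $\varepsilon\to0$, there are points
  $([q'],a')\notin\Gamma y^*_\varepsilon$ with the same data as $y^*_\varepsilon$.
  We normalize $\|q'\|=1$ and pass to subsequences freely. The entries
  $a_0',\dots,a_{n-1}'$ are bounded, so we may assume that they converge, while
  $|a_n'|$ has the exact order $1/\varepsilon$. The last recurrence equation gives
  $|q_0'|=|q_N'|=\mathcal O(\varepsilon)$. Hence $q'$ tends to $x\widetilde\rho(x)$
  with $0\ne\widetilde\rho\in\mathcal Q_{N-2}$. By the other equations, the limit of
  $(a_1',\dots,a_{n-2}')$ satisfies the recurrence of $\widetilde\rho$. On the
  indices $3,\dots,n-3$, it has the moduli $|u_k|$. Since $([\rho],u)$ is
  identifiable, we can apply one element of $\Gamma$ to the whole sequence so that
  $[\widetilde\rho]=[\rho]$ and $a_k'\to u_k$ on these indices.

  Because $\rho(0)\ne0$, the polynomial $q'$ has a single root $\overline{w'}$ near
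  $0$, and $w'=\mathcal O(\varepsilon)$. By its symmetry,
  $q'=\rho'(x)(x-\overline{w'})(1-w'x)$ with $\rho'\in\mathcal Q_{N-2}$ and
  $[\rho']\to[\rho]$. With the convention $0^0=1$, the solutions of the recurrence of
  $q'$ are spanned by $\ker\rho'$, $(\overline{w'}^{\,k})_k$ and $(w'^{\,n-k})_k$.
  Therefore
  \[
    a_k'=u_k'+\xi'\,\overline{w'}^{\,k}+\eta'\,w'^{\,n-1-k},\qquad u'\in\ker\rho',
  \]
  for $0\le k\le n-1$, and also for $k=n$ if $w'\ne0$. On the indices
  $0,\dots,n-1$, this decomposition remains direct in the limit, where it consists
  of $\ker\rho$ and the first and last unit vectors. So $\xi'$ and $\eta'$ converge,
  and $u'\to u$. Applying elements of $\Gamma$ that tend to the identity, we arrange
  $([\rho'],u')=([\rho^{\theta'}],u^{\theta'})$ with $\theta'\to\theta^*$. We may also
  assume that $x':=(\xi',\eta',w'/\varepsilon)$ tends to some $x=(\xi,\eta,v)$.

  Passing to the limit in the component $r_1/(2\varepsilon)$ gives
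  $\re(\overline u_1\xi\overline v)=\psi_2(x^*)\ne0$, so $v\ne0$. Consequently
  $([q'],a')=y_\varepsilon(\theta',x')$ and
  $\Psi_\varepsilon(\theta',x')=\Psi_\varepsilon(\theta^*,x^*)$, and in the limit
  $\psi(x)=\psi(x^*)$. By Lemma~\ref{lem:model} we have $x=x^*$, where for $N=3$ we
  may first have to conjugate the sequence. Then $(\theta',x')\in V$ for small
  $\varepsilon$, and injectivity gives $([q'],a')=y_\varepsilon^*$, a contradiction.
\end{proof}

We can now return to the signals \eqref{spikes}.

\begin{Theorem}\label{thm:spikes}
  Let $N\ge3$. There is a polynomial in $\re c_j$, $\im c_j$, $\cos hT_j$ and
  $\sin hT_j$, not identically zero as a function of $(T,c)$, with the following
  property. Every $f\in\mathcal S_{N,0}$ at which it does not vanish is determined
  by the $3N-1$ intensities $|\widehat f(hk)|$, $k=0,\dots,3N-2$.
\end{Theorem}

\begin{proof}
  The map that assigns a point of $\Y_N$ to distinct unimodular nodes $z_j$ and
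  coefficients $c_j$ is semialgebraic and has finite fibres. By
  Propositions~\ref{prop:cont} and~\ref{prop:point}, the pairs $(z,c)$ that give a
  non-identifiable point or have some $c_j=0$ form a semialgebraic set of
  dimension less than $3N$. Its real Zariski closure has the same dimension, which
  provides the polynomial.

  Let $f$ lie outside this set, and let $g\in\mathcal S_{N,0}$ have the same
  intensities. After applying trivial ambiguities to $g$, we have
  $\widehat g(hk)=\widehat f(hk)$ for $k=0,\dots,n$. Since $n+1\ge2N$, Vandermonde's
  determinant shows that $f$ and $g$ have the same nodes with the same
  coefficients. So corresponding knots differ by multiples of $2\pi/h$. Both
  supports have diameter less than $\pi/h$, hence all these multiples coincide,
  and $g$ is a translate of $f$.
\end{proof}

\begin{Corollary}
  For $N\ge3$, the signals determined by their first $3N-1$ equispaced Fourier
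  intensities contain a dense open subset of $\mathcal S_{N,0}$ of full measure.
\end{Corollary}

\section{Phase retrieval for splines with unknown knots}

Let $m\ge1$ and $L\ge3$. Theorem~\ref{thm:spikes} cannot simply be applied to
$f^{(m)}$, because these derivatives form a null set among the signals with $L$
spikes. Instead, we exploit that the data now depend on the knots both
rationally, through $W(T)$, and exponentially.

Let $\mathcal M$ be the connected complex manifold of all $(s,c,d)$ such that
$s\in\C^L$ has distinct entries and $c,d\in W(s)$. With $z_j:=\e^{s_j}$, put
$a_k:=\sum_jc_jz_j^k$, $b_k:=\sum_jd_jz_j^{-k}$ and
\[
  p_0:=\Bigl(\sum_jc_js_j^m\Bigr)\Bigl(\sum_jd_j(-s_j)^m\Bigr),\qquad
  p_k:=a_kb_k\quad(1\le k\le n).
\]
The signals form an open subset of the real form $s=-\I hT$, $d=\overline c$ of
$\mathcal M$. There, by \eqref{eq:fourier},
$p_0=(m!\,h^m)^2|\widehat f(0)|^2$ and $p_k=(hk)^{2m}|\widehat f(hk)|^2$ for
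$k\geq1$.

\begin{Lemma}\label{lem:splinerank}
  The map $(p_1,\dots,p_n)$ has rank $n$ almost everywhere on $\Nn$. The functions
  $p_0,\dots,p_n$ are algebraically independent over $\C$.
\end{Lemma}

\begin{proof}
  For $t=1,\dots,N$, let $w^{(t)}(s)\in W(s)$ be supported on $\{t,\dots,t+m\}$ with
  $t$th entry $1$. Its $m+1$ entries are non-zero, rational in $s$ and homogeneous
  of degree zero. Write $c=\sum_t\alpha_tw^{(t)}$ and $d=\sum_t\beta_tw^{(t)}$. The
  functions $s_j$ and $\e^{s_j}$ are algebraically independent, so we may treat
  $s$, $z$, $\alpha$, $\beta$ as independent variables in every rational identity.

  Fix $s,\alpha,\beta$ such that all $c_j$ and $d_j$ are non-zero. Put
  $z_j=\lambda^j$ for $j<L$ and $z_L=\lambda^{2L}$, and let $\lambda\to\infty$. Up
  to non-zero factors independent of $k$ and $\lambda$, we have for $k\ge1$
  \begin{align*}
    \partial_{\alpha_t}p_k&=\lambda^{(t+m-1)k}(1+o(1))&&(1\le t\le N-1),\\
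    \partial_{\beta_t}p_k&=\lambda^{(2L-t)k}(1+o(1))&&(1\le t\le N),\\
    z_j\partial_{z_j}p_k&=k\,\lambda^{(2L-j)k}(1+o(1))&&(1\le j\le L-1).
  \end{align*}
  These are $n$ columns, with rows $k=1,\dots,n$. Their growth rates are distinct,
  except for the pairs with $t=j$ in the last two groups. By the rearrangement
  inequality, the leading coefficient of their determinant is, up to sign, a
  product of factors $1$ and
  $\det\bigl(\begin{smallmatrix}1&k\\1&k+1\end{smallmatrix}\bigr)=1$. So the
  determinant is not identically zero.

  In the Jacobian on $\mathcal M$, the operator $z_j\partial_{z_j}$ is replaced by
  $z_j\partial_{z_j}+\partial_{s_j}$. If we substitute $Rs$ for $s$ and keep
  $z,\alpha,\beta$ fixed, the additional terms are $\mathcal O(1/R)$. Hence this
  Jacobian is not identically zero either. Since the $p_k$ are invariant under the
  trivial ambiguities, the first assertion follows. In particular,
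  $p_1,\dots,p_n$ are algebraically independent.

  The same substitution fixes $p_1,\dots,p_n$ and multiplies $p_0\not\equiv0$ by
  $R^{2m}$. So in a relation $\sum_rF_r(p_1,\dots,p_n)\,p_0^r=0$, every polynomial
  $F_r$ vanishes.
\end{proof}

A \emph{competitor map} is an analytic diffeomorphism $\varphi$ from an open ball
$U\subset\Nn$ onto an open subset of $\Nn$ with $p_k\circ\varphi=p_k$ for
$k=0,\dots,n$. Primes denote composition with $\varphi$. We shall show that every
competitor map is trivial.

We use the following case of Ax's theorem \cite[Theorem~3]{Ax71}. If
$y_1,\dots,y_r$ are complex-valued real analytic functions on a ball that are
linearly independent over $\Q$ modulo constants, then
\[
  \trdeg_\C\C(y_1,\dots,y_r,\e^{y_1},\dots,\e^{y_r})\ \ge\ r+\varrho,
\]
where $\varrho$ is the generic rank over $\C$ of their Jacobian. On $U$, we can
complete $\D y_1,\dots,\D y_r$ to a system of rank $n$ by $n-\varrho$ of the
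differentials $\D p_k$. Each such $p_k$ raises the transcendence degree by one.
Hence
\begin{equation}\label{eq:ax}
  \trdeg_\C\C(p_1,\dots,p_n,y_1,\dots,y_r,\e^{y_1},\dots,\e^{y_r})\ \ge\ n+r .
\end{equation}
The function $\nu$ in the next proof is a predimension in the sense of
Hrushovski, as used for exponential fields in \cite{Zil05}.

\begin{Lemma}\label{lem:affine}
  For every competitor map, $s'=As+\gamma$ with a constant vector $\gamma$ and an
  invertible real linear map $A$ of the space $\{s_1=0\}$.
\end{Lemma}

\begin{proof}
  Let $E$ be the $\Q$-span of the functions $s_i-s_j$, and put $l:=\dim E=L-1$. For
  a subspace $V\subset E$, define
  \[
    K(V):=\C(p_0,\dots,p_n,\ y,\ \e^y:y\in V),\qquad
    \nu(V):=\trdeg K(V)-\dim V .
  \]
  The generators satisfy the same polynomial relations on $U$ as on $\mathcal M$.
  We have $\nu\ge n$ by \eqref{eq:ax}, and $\nu(0)=n+1$ by
  Lemma~\ref{lem:splinerank}. All $p_k$ are rational in the $n+l$ functions
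  \[
    s_j-s_1,\ \ \e^{s_j-s_1}\ \ (2\le j\le L),\qquad c_1d_j\ \ (1\le j\le N),\qquad
    c_jd_1\ \ (2\le j\le N),
  \]
  so $\nu(E)=n$. The field $K(V_1+V_2)$ is the compositum of $K(V_1)$ and $K(V_2)$,
  which both contain $K(V_1\cap V_2)$. Therefore
  \[
    \nu(V_1+V_2)+\nu(V_1\cap V_2)\le\nu(V_1)+\nu(V_2).
  \]
  It follows that the subspaces with $\nu=n$ are closed under intersection. So
  there is a smallest one, and it is not zero. Simultaneous permutations of the
  entries of $s,c,d$ act on $\mathcal M$ and fix all $p_k$, hence they preserve this
  smallest subspace. As $E$ is the irreducible standard representation of the
  symmetric group, $\nu(V)=n$ holds only for $V=E$.

  Now take $V:=E\cap(E'+\C)$. The fields $K(E)$ and $K(E)'$ have transcendence
  degree $n+l$. Both contain $K(V)$, because $p_k'=p_k$. Modulo constants, $E+E'$
  has dimension $2l-\dim V$. Applying \eqref{eq:ax} to the compositum gives
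  \[
    n+2l-\dim V\ \le\ 2(n+l)-\trdeg K(V),
  \]
  that is, $\nu(V)\le n$. Hence $V=E$, so $E$ and $E'$ agree modulo constants.
\end{proof}

\begin{Lemma}\label{lem:trivial}
  Every competitor map is the restriction of the identity or of $\iota$.
\end{Lemma}

\begin{proof}
  We use only $p_1,\dots,p_{2N+1}$; note that $2N+1\le n$ because $L\ge3$. For a list
  $K$ of $N$ distinct numbers from $\{1,\dots,2N+1\}$, let $\Delta_K(s)$ be the
  $L\times L$ determinant with the rows $(s_j^r)_j$ for $0\le r<m$, followed by the
  rows $(\e^{ks_j})_j$ for $k\in K$. Let $K=(k_1<\dots<k_N)$, let
  $\tau_1<\dots<\tau_L$ be real, and let $s=R\tau+\mathcal O(1)$ with $R\to\infty$.
  Laplace expansion and the rearrangement inequality give
  \begin{equation}\label{eq:asym}
    \Delta_K(s)=(1+o(1))\prod_{i<j\le m}(s_j-s_i)\
    \exp\Bigl(\sum_{t=1}^Nk_ts_{m+t}\Bigr).
  \end{equation}
  Other orderings of $\tau$ are covered by antisymmetry. In particular, for almost
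  all knots, all $\Delta_K(\pm s)$ and $\Delta_K(\pm s')$ are non-zero.

  For such $s$ and non-zero $c,d\in W(s)$, each of the vectors $(a_k)_{k=1}^{2N+1}$ and
  $(b_k)_{k=1}^{2N+1}$ has at most $N-1$ zeros. So
  \[
    \chi_s\colon\PP(W(s))\times\PP(W(s))\to\PP^{2N},\qquad
    ([c],[d])\mapsto[p_1:\dots:p_{2N+1}],
  \]
  is defined everywhere, and its image $X_s$ is Zariski closed. Put
  $J:=\{2,\dots,2N-1\}$. If $p_k=0$ for all $k\in J$, then $a$ vanishes on a subset
  $I\subset J$ with $N-1$ elements, and $b$ vanishes on $J\setminus I$. Each such $I$
  belongs to exactly one point $x_I=([c],[d])$. Its image has the coordinates
  \[
    p_k^I(s)=\Delta_{(I,k)}(s)\,\Delta_{(J\setminus I,k)}(-s)\qquad(k\notin J).
  \]
  Let $I_0:=\{2,\dots,N\}$. For $N=1$, the sets $J$, $I$ and $I_0$ are empty.

  \smallskip\noindent\emph{The knots agree.}
  By Lemma~\ref{lem:affine}, $s'$ does not depend on $c$. Hence
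  $\chi_s([c],[\overline c])\in X_{s'}$ for an open set of vectors $c$, which implies
  $X_s\subset X_{s'}$. So $p^{I_0}(s)$ is proportional to some $p^I(s')$. The same $I$
  occurs on a set of knots of positive measure. With $r_I:=p^I_{2N+1}/p^I_{2N}$, we
  obtain the identity of meromorphic functions
  \[
    r_{I_0}(s)=r_I(As+\gamma).
  \]
  Let $\tau$ be real with distinct entries, largest in position $u$ and smallest in
  position $v$. For $s=R\tau+\mathcal O(1)$, formula \eqref{eq:asym} gives
  $r_I(s)=(1+o(1))\,\e^{s_u-s_v}$ for every $I$.

  Given $i\ne j$, choose an open set of vectors $\tau$ on which $u$ and $v$ are
  constant and $A\tau$ has distinct entries, largest in position $i$ and smallest in
  position $j$. Inserting $s=R\tau$ in the identity yields
  $(A\tau)_i-(A\tau)_j=\tau_u-\tau_v$ and $\e^{\gamma_i-\gamma_j}=1$. Thus
  $h(T_i'-T_j')-h(T_u-T_v)$ is constant on $U$ and lies in $2\pi\mathbb Z$. By the
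  bound on the supports, it is zero.

  So $T$ and $T'$ have the same set of positive differences, regarded as functions on
  $U$. The gaps $T_{j+1}-T_j$ are the members of this set that are not a sum of two
  members, and two gaps are adjacent exactly if their sum is a member. Hence $T'$ has
  the gaps of $T$ in the same or in the reverse order. Replacing $\varphi$ by
  $\iota\circ\varphi$ if necessary, we have $T'=T$.

  \smallskip\noindent\emph{The coefficients agree.}
  Let $N\ge2$ and $\tau_1<\dots<\tau_L$. By \eqref{eq:asym},
  $R^{-1}\log|p^I_{2N}(R\tau)/p^I_1(R\tau)|$ tends to a linear form in $\tau$. The
  factors $\Delta(-s)$ contribute only to the coefficients of
  $\tau_1,\dots,\tau_N$, and $N<L$. So the coefficient of $\tau_L$ is $2N-\max I$,
  which equals $N$ only for $I=I_0$. For almost all knots, $x_{I_0}$ is therefore the
  only preimage of $\chi_s(x_{I_0})$.

  At this point, $\D p_k=b_k\,\D a_k$ with $b_k\ne0$ for $k\in I_0$, and
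  $\D p_k=a_k\,\D b_k$ with $a_k\ne0$ for $k\in J\setminus I_0$. These $2N-2$
  differentials are independent, so $\chi_s$ is an immersion at $x_{I_0}$. By
  compactness, all points near $x_{I_0}$ are alone in their fibres. The points that
  are not alone form a constructible set, which consequently lies in a proper
  subvariety. For almost every $c$, the point $([c],[\overline c])$ avoids this
  subvariety, and then $[c']=[c]$. For $N=1$, the equality $[c']=[c]$ is automatic.
  Equality of the data and $c_1,c_1'>0$ now give $c'=c$ almost everywhere on $U$, and
  everywhere by continuity.
\end{proof}

\begin{Theorem}\label{thm:splines}
  Let $m\ge1$, $N\ge1$ and $N+m\ge3$. Almost every $f\in\mathcal S_{N,m}$ is
  determined by the $3N+m-1$ intensities $|\widehat f(hk)|$, $k=0,\dots,3N+m-2$.
\end{Theorem}

\begin{proof}
  It suffices to consider $f\in\Nn$. Put $P:=(p_1,\dots,p_n)$, and let
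  $\Nn^\circ\subset\Nn$ be the open set of full measure on which $P$ has rank $n$.
  Up to translation, the signals with $c_1=0$ or $c_L=0$ depend on $n-1$ real
  parameters. So their image under $P$ is a null set, and so is
  $P(\Nn\setminus\Nn^\circ)$. As $P$ is a local diffeomorphism on $\Nn^\circ$, almost
  every $f$ avoids the preimages of these sets. Such an $f$ lies in $\Nn^\circ$, and
  every signal with the same data is equivalent to some $g\in\Nn^\circ$.

  Cover $\Nn^\circ$ by countably many open sets $U_i$ on which $P$ is injective.
  Cover each set $U_i\cap P^{-1}(P(U_j))$ by countably many open balls $U$ contained
  in it, and put $\varphi:=(P|_{U_j})^{-1}\circ P$ on $U$. Every pair $f,g$ as above
  satisfies $g=\varphi(f)$ and $p_0(\varphi(f))=p_0(f)$ for one of these countably
  many maps. By analyticity, the second equation holds either only on a null set or
  on all of $U$. In the latter case, $\varphi$ is a competitor map, and $g\sim f$ by
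  Lemma~\ref{lem:trivial}.
\end{proof}

\section{Optimality of the number of measurements}

Counting dimensions rules out fewer than $n$ measurements, but not exactly $n$.
Indeed, for two spikes, $n=4$ intensities suffice by \cite[Theorem~3.1]{BP17}. For
larger signals, the non-negativity of the data is an obstruction.

\begin{Theorem}\label{thm:lower}
  In each of the following cases, there is a non-empty open set of signals in
  $\mathcal S_{N,m}$ that are not determined by
  $|\widehat f(\omega_1)|,\dots,|\widehat f(\omega_n)|$, where $n=3N+m-2$:
  \begin{enumerate}
  \item[(i)] $m=0$, $N\ge3$, and $\omega_1,\dots,\omega_n\in\R$ are arbitrary;
  \item[(ii)] $m\ge1$, $N\ge2$, and $\omega_k=h(k-1)$.
  \end{enumerate}
\end{Theorem}

\begin{proof}
  In case (i), we may assume that the frequencies are distinct. We may also assume
  $\omega_1=0$, since multiplication of all signals by $\e^{-\I\omega_1t}$ respects
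  the relation $\sim$. Define $F\colon\Nn\to\R^n$ by
  $F(f):=(|\widehat f(\omega_k)|^2)_{k=1}^n$. The set
  $Z:=\{f\in\Nn:\widehat f(0)=0\}$ is given by the additional condition
  $\sum_jc_jT_j^m=0$. It can thus be identified with $\Nn_{N-1,m+1}$ and has
  dimension $n-2$. We claim that $F|_Z$ is an immersion almost everywhere. In
  case (ii), this is Lemma~\ref{lem:splinerank} for $\Nn_{N-1,m+1}$.

  In case (i), we complexify as in Section~4. Put $a(x):=\sum_jc_j\e^{s_jx}$ and
  $b(x):=\sum_jd_j\e^{-s_jx}$, subject to $a(0)=b(0)=0$. It suffices to find one
  complex point at which the values of $ab$ at $\omega_2/h,\dots,\omega_n/h$ have
  rank at least $n-2$. Take $s=(1,-1,3,4,\dots,N)$ and
  \[
    a(x)=\sinh x+t\sum_{j=3}^N(\e^{jx}-\cosh x),\qquad b(x)=\sinh x .
  \]
  We use the following variations: scale $b$; scale $(s_1,s_2)$; and, for each
  $j\ge3$, add a multiple of $\e^{jx}-\cosh x$ to $a$, add a multiple of
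  $\e^{-jx}-\cosh x$ to $b$, or move $s_j$ with speed $1/t$. As $t\to0$, the
  derivatives of $ab$ tend to $\sinh x$ times
  \[
    \sinh x,\qquad 2x\cosh x,\qquad \e^{\pm jx}-\cosh x,\qquad x\,\e^{jx}
    \qquad(3\le j\le N).
  \]
  These $n-2$ functions are linearly independent and vanish at $0$. They lie in the
  real span of the $n$ functions $\e^{\pm x}$, $x\e^{\pm x}$, $\e^{\pm jx}$,
  $x\e^{jx}$. By Rolle's theorem, a non-zero element of this span has at most $n-1$
  real zeros; see \cite[Part~V]{PS76}. So no non-trivial combination of our $n-2$
  functions vanishes at all of $\omega_2/h,\dots,\omega_n/h$. The rank is thus at
  least $n-2$ for small $t\ne0$, which proves the claim.

  Choose $f_0\in Z$ at which $F|_Z$ is an immersion and $T_2-T_1\ne T_L-T_{L-1}$;
  this is possible because $L\ge3$. The fibre of $F$ through $f_0$ lies in $Z$, so
  $f_0$ is isolated in it. Moreover, $\iota f_0\ne f_0$. Let $B\subset\Nn$ be a small
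  closed ball around $f_0$ with $B\cap\iota B=\emptyset$ and
  $F(f_0)\notin F(\partial B)$. Distinct points of $B$ are not equivalent.

  If $\det\D F$ vanishes identically, the constant rank theorem gives an open subset
  of $B$ with fibres of positive dimension, and we are done. Otherwise, let $O$ be an
  open ball around $F(f_0)$ that does not meet $F(\partial B)$. The Brouwer degree of
  $F|_B$ is constant on $O$. It is zero, because $O$ contains points with a negative
  first coordinate. Consider the non-empty open set of all $f\in B$ with $F(f)\in O$
  and $\det\D F(f)\ne0$. If such an $f$ were the only preimage of $F(f)$ in $B$, the
  degree would be $\pm1$. Hence none of these signals is determined. Their translates
  and rotations form the required open set.
\end{proof}

\begin{Corollary}
  For $N\ge3$, the least number of fixed frequencies whose Fourier intensities
  determine almost every signal in $\mathcal S_{N,0}$ is exactly $3N-1$. It is
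  attained by the frequencies $0,h,\dots,(3N-2)h$.
\end{Corollary}

\begin{Remark}
  We do not claim that $3N-1$ intensities suffice for every signal satisfying the
  explicit hypotheses of \cite[Theorem~3.1]{BP17}. We also leave open whether the
  signal can be computed efficiently from this number of measurements.
\end{Remark}

\end{document}
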